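# Counting the solutions of integer programs with monotone columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system of linear inequalities in $n$ bounded integer variables whose columns form $k$ monotonically decreasing classes. Burkard, Pleschiutschnig and Zhang found this structure, with $k=2$, in the inverse 1-median problem on a cycle. We show that for fixed $k$ the solutions can be counted up to a factor $1\pm\varepsilon$ and generated almost uniformly in randomized polynomial time, however many inequalities there are. For packing and covering systems the bounds on the variables may be given in binary, and the natural random walk on the solutions mixes rapidly. For coefficients of arbitrary sign the bounds are given in unary. The exponent of the running time is $O(k)$, which is best possible under the randomized gap exponential time hypothesis. As an application, the optimal integer solutions of the unit-cost inverse 1-median problem on a cycle with unary weight bounds can be approximately counted and generated in polynomial time.

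**Keywords:** Approximate counting, knapsack problem, monotone columns, rapidly mixing Markov chain, inverse 1-median problem

**AMS-classification:** 68W20, 90C10, 60J10, 90B80

## 1 Introduction and problem statement

Counting the solutions of an integer program is #P-hard already for one knapsack inequality, so one asks for approximations. Morris and Sinclair [17] proved that the natural random walk on the solutions of a 0/1 knapsack problem mixes in polynomial time, and they extended this to any fixed number of inequalities. In 2003, Dyer [7] gave an approximation scheme for $m$ knapsack inequalities with running time $n^{O(m)}$. Deterministic schemes for fixed $m$ are due to Gopalan, Klivans and Meka [10]. For one inequality, Chen, Ma, Mao and Zhang [3] recently reached almost linear time. None of these methods is polynomial when the number of inequalities grows. Kannan and Vempala [13] allow many inequalities, but their polytope must contain a large ball, which excludes 0/1 variables.

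In optimization, an ordering of the columns can take the place of a bound on the number of rows. Burkard, Pleschiutschnig and Zhang [1] studied how to change the vertex weights of a cycle at minimum cost so that a given vertex becomes a 1-median. They observed that the columns of this linear program form two monotone classes, and that for unit costs every such program reduces to two variables. Similar orderings were used for vector packing by Caprara, Kellerer and Pferschy [2] and by Eisenbrand, Kakimura, Rothvoß and Sanità [8], and for cutting planes by Del Pia, Linderoth and Zhu [4]. The exchange argument of [1] pushes every solution to one of a special form. It therefore does not tell how many solutions exist or what a typical one looks like. In an inverse problem these are the questions of how far the observed optimum determines the unknown parameters.

In this paper we show that monotone columns also make approximate counting and sampling tractable. Let $u_1,\dots,u_n$ be nonnegative integers, $n\ge2$, and put
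$$\Omega:=\prod_{j=1}^n\{0,1,\dots,u_j\},\qquad U:=\sum_{j=1}^n u_j .$$
For a rational matrix $A$ with columns $a^1,\dots,a^n$ and any number of rows we consider
$$K:=\{x\in\Omega : Ax\ge b\}. \tag{1}$$
The system has *$k$ classes* if $\{1,\dots,n\}$ is partitioned into $k$ intervals such that $a^j\ge a^{j+1}$ whenever $j$ and $j+1$ lie in the same interval. After a suitable renumbering, the least possible $k$ is the Dilworth number of the columns under the componentwise order.

A *covering system* is a system (1) with $A\ge0$. A *packing system* has the form $Ax\le b$ with $A\ge 0$. The substitution $x\mapsto u-x$ turns one into the other. A single knapsack inequality has one class.

Let $L$ be the binary length of the input and $0<\varepsilon<1$. To *approximate* a number means to compute it within a factor $1\pm\varepsilon$ with probability at least $3/4$. To *generate* from a distribution means to output a point whose distribution has total variation distance at most $\varepsilon$ from it.

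Section 2 contains the main tool. Any two distributions on $\Omega$ can be joined by a random path which changes one coordinate at a time and has polynomial congestion. The partial sums of the path follow a discretized line segment up to a *constant* error. A constant is needed because each unit of error later costs a factor $n^{O(k)}$. Section 3 converts such paths into mixing times.

In Section 4 we approximate the number of solutions of a packing or covering system, and generate a uniform solution, in time $n^{O(k)}\,\mathrm{poly}(L,1/\varepsilon)$. Section 5 treats arbitrary signs in time $U^{O(k)}\,\mathrm{poly}(L,1/\varepsilon)$ and also admits log-concave weights whose successive ratios are polynomially bounded. In both cases the solutions of the given system are counted, with no relaxation of its inequalities. To our knowledge, no polynomial scheme for an unbounded number of rows was known even for 0/1 packing systems with one class. Section 6 shows, under the randomized gap exponential time hypothesis, that the exponent must grow linearly in $k$. Section 7 returns to the inverse 1-median problem, and Section 8 gives an example.

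Several ingredients are known. The coupling in Section 2 is that of Knothe [15]. Inequalities for rounded midpoints were proved by Klartag and Lehec [14] and, by means of monotone couplings, by Gozlan, Roberto, Samson and Tetali [11]. The choice of a cyclic starting point is the classical cycle lemma, see Spitzer [19]. The idea of following almost feasible paths and repairing them by deleting a few large items comes from [17]. What is new is the construction of a whole path with constant error and pointwise bounded congestion.

## 2 Interpolation Between Two Distributions

For each $j$ let $\mu_j$ be a positive probability distribution on $\{0,\dots,u_j\}$ which is *log-concave*, i.e., $\mu_j(v)^2\ge\mu_j(v-1)\mu_j(v+1)$ for $0<v<u_j$. We put $\mu(x):=\prod_j\mu_j(x_j)$. The uniform distribution on $\Omega$ is the main example. Distances are measured in the norm
$$\|x\|:=\max_{1\le i\le j\le n}|x_i+x_{i+1}+\dots+x_j| .$$

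We begin with one variable. The *quantile function* of a distribution $p$ on $\{0,\dots,u\}$ is the nondecreasing, right-continuous function on $[0,1)$ which takes each value $v$ on an interval of length $p(v)$.

**Lemma 2.1** *Let $X,Y$ be the quantile functions of two distributions $p,q$ on $\{0,\dots,u\}$. Let $M\ge1$ and $0\le a\le M$ be integers, and put*
$$N:=(M-a)X+aY,\qquad R_c:=\Big\lfloor \frac{N+c}{M}\Big\rfloor,\quad c=0,\dots,M-1 .$$
*There are positive step functions $D_0,\dots,D_{M-1}$ on $[0,1)$ such that*
$$\int_0^1 \mathbf 1\{R_c(\omega)=z\}\,D_c(\omega)\,d\omega\le1\quad\text{for all } c \text{ and } z, \tag{2}$$
*and, except at finitely many points,*
$$\prod_{c=0}^{M-1}D_c=p(X)^{-(M-a)}\,q(Y)^{-a}. \tag{3}$$

**Proof.** On the interval where $X=v$, let $x(\omega)$ increase linearly from $v$ towards $v+1$. Then $x$ is increasing, $\lfloor x\rfloor=X$, and $x'=1/p(X)$ except at finitely many points. Define $y$ from $Y$ in the same way. For real $v$ and integer $c$ put
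$$\psi(v):=(M-a)\lfloor x-v\rfloor+a\lfloor y-v\rfloor,\qquad g_c:=\max\{v:\psi(v)+c\ge0\}.$$
The maximum exists since $\psi$ is nonincreasing and left-continuous, with $\psi(v+1)=\psi(v)-M$. For an integer $z$ we have $\psi(z)=N-Mz$. Hence $\lfloor g_c\rfloor=R_c$ for $0\le c<M$.

The function $\psi$ drops by $M-a$ at the points of $x+\mathbb Z$ and by $a$ at the points of $y+\mathbb Z$. The drops add up if these points coincide. A point with a drop of size $d$ equals $g_c$ for exactly $d$ integers $c$, and $g_{c+M}=g_c+1$. So, modulo 1, the numbers $g_0,\dots,g_{M-1}$ consist of $M-a$ copies of $x$ and $a$ copies of $y$.

As a function of $(x,y)$, the number $g_c$ is nondecreasing in both arguments, and it grows by $\delta$ when both grow by $\delta$. In particular, it is continuous in $(x,y)$ and nondecreasing in $\omega$. After removing finitely many points, $[0,1)$ splits into intervals on which $x$ and $y$ are linear and $x-y$ is either constant or never an integer. In the first case $g_c'=x'=y'$ for all $c$. In the second case, by continuity, $M-a$ of the functions $g_0,\dots,g_{M-1}$ differ from $x$ by a constant, and the other $a$ differ from $y$ by a constant. Thus $D_c:=g_c'$ satisfies (3).

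Finally, $\{R_c=z\}$ is an interval on which $g_c$ is nondecreasing and stays in $[z,z+1)$. This gives (2). ■

The numbers $R_0,\dots,R_{M-1}$ lie between $X$ and $Y$, take at most two adjacent values and have sum $N$. For $u=u_j$, the mean of $\ln\mu_j(R_c)$ is therefore the value at $N/M$ of the piecewise linear interpolation of $\ln\mu_j$. This interpolation is concave, so
$$\prod_{c=0}^{M-1}\mu_j(R_c)\ge\mu_j(X)^{M-a}\mu_j(Y)^a . \tag{4}$$

We call a sequence in $\Omega$ a *path* if consecutive points differ in at most one coordinate.

**Theorem 2.2** *Let $P$ and $Q$ be arbitrary distributions on $\Omega$, let $M\ge1$ be an integer and $T:=nM$. There is a random path $X=Z^0,Z^1,\dots,Z^T=Y$ such that $X$ has distribution $P$, $Y$ has distribution $Q$, and the following holds for every $s$, with $t:=s/T$.*

*(a) We have $\|Z^s-W^s\|\le3$ for a vector $W^s$ with coordinates $(1-t_j)X_j+t_jY_j$, where $t_j\in[0,1]$ and $|t_j-t|\le1/M$.*

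*(b) For every $z\in\Omega$,*
$$\mathbb E\left[\mathbf 1\{Z^s=z\}\Big(\frac{\mu(X)}{P(X)}\Big)^{1-t}\Big(\frac{\mu(Y)}{Q(Y)}\Big)^{t}\right]\le nM^2\mu(z).$$

**Proof.** Let $\omega$ be uniform on $[0,1)^n$. We define $X_j$ and $Y_j$ successively for $j=1,\dots,n$. Let $P_j$ be the conditional distribution of the $j$-th coordinate under $P$, given that the earlier coordinates are $X_1,\dots,X_{j-1}$. Let $X_j$ be the quantile function of $P_j$ evaluated at $\omega_j$. Define $Q_j$ and $Y_j$ likewise, using the same $\omega_j$. Then $X$ and $Y$ have distributions $P$ and $Q$, and
$$P(X)=\prod_jP_j(X_j),\qquad Q(Y)=\prod_jQ_j(Y_j).$$
We write
$$H(t):=(1-t)\ln\frac{\mu(X)}{P(X)}+t\ln\frac{\mu(Y)}{Q(Y)}$$
and ignore null sets throughout.

*Step 1: rounding.* For $0\le a\le M$ and an *offset* $r\in\{0,\dots,M-1\}$ put
$$N_j:=(M-a)X_j+aY_j,\qquad c_j:=(r+N_1+\dots+N_{j-1})\bmod M .$$
Apply Lemma 2.1 to $P_j,Q_j$, and let $R_j^{a,r}$ and $D_j^{a,r}$ be the values of $R_{c_j}$ and $D_{c_j}$ at $\omega_j$. Then $R^{0,r}=X$ and $R^{M,r}=Y$. Since $N_j+c_j=MR_j^{a,r}+c_{j+1}$, the rounding errors telescope over every interval, and
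$$\Big\|R^{a,r}-\Big(1-\frac aM\Big)X-\frac aM\,Y\Big\|<1 . \tag{5}$$
The distributions $P_j,Q_j$ and the carry $c_j$ depend only on $\omega_1,\dots,\omega_{j-1}$. When these are fixed, (2) yields
$$\int_0^1\mathbf 1\{R_j^{a,r}=z_j\}\,D_j^{a,r}\,d\omega_j\le1 . \tag{6}$$

*Step 2: choice of the offsets.* Put $\ell_j^{a,r}:=\ln\big(\mu_j(R_j^{a,r})D_j^{a,r}\big)$. When $r$ runs through all residues modulo $M$, so does each $c_j$. By (3) and (4), the mean of $\sum_j\ell_j^{a,r}$ over $r$ is at least $H(a/M)$. Hence we can choose an offset $r_a$, depending on all of $\omega$, with
$$\sum_{j=1}^n\ell_j^{a,r_a}\ge H(a/M). \tag{7}$$

*Step 3: choice of the order.* For $a<M$ let $\delta_j:=\ell_j^{a+1,r_{a+1}}-\ell_j^{a,r_a}$, and let $\bar\delta$ be the mean of $\delta_1,\dots,\delta_n$. Take an index at which the partial sums of $\delta_j-\bar\delta$ are minimal, and let $j_a$ be its cyclic successor. Then every cyclic interval $J$ starting at $j_a$ satisfies
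$$\sum_{j\in J}\delta_j\ge|J|\,\bar\delta. \tag{8}$$

For $s=an+i$ with $0\le i\le n$, let $J$ be the cyclic interval of length $i$ starting at $j_a$. Let $Z^s$ agree with $R^{a+1,r_{a+1}}$ on $J$ and with $R^{a,r_a}$ outside $J$. The definitions agree where the ranges of $s$ overlap, and they give a path from $X$ to $Y$.

Put $t_j:=(a+1)/M$ on $J$ and $t_j:=a/M$ outside $J$. Every interval of indices splits into at most three intervals, each contained in $J$ or in its complement. So (5) proves (a).

*Step 4: congestion.* Fix $s=an+i$ and $z$. A *label* is a triple $\alpha=(r,r',j_0)$ of two offsets and an index. There are $nM^2$ labels. For a fixed label and for every $\omega$ let
$$(R_j^\alpha,D_j^\alpha):=\begin{cases}(R_j^{a+1,r'},D_j^{a+1,r'})&\text{if $j$ lies in the cyclic interval of length $i$ starting at $j_0$,}\\ (R_j^{a,r},D_j^{a,r})&\text{otherwise.}\end{cases}$$
This pair depends only on $\omega_1,\dots,\omega_j$. Integrating over $\omega_n,\dots,\omega_1$ in this order and using (6) each time, we obtain
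$$\mathbb E\Big[\mathbf 1\{R^\alpha=z\}\prod_jD_j^\alpha\Big]\le1. \tag{9}$$

For given $\omega$, consider the particular label $\alpha=(r_a,r_{a+1},j_a)$. It satisfies $R^\alpha=Z^s$, and (8) and (7) give
$$\ln\Big(\mu(R^\alpha)\prod_jD_j^\alpha\Big)\ge\Big(1-\frac in\Big)\sum_j\ell_j^{a,r_a}+\frac in\sum_j\ell_j^{a+1,r_{a+1}}\ge H(t).$$
Consequently
$$\mathbf 1\{Z^s=z\}\,e^{H(t)}\le\mu(z)\sum_\alpha\mathbf 1\{R^\alpha=z\}\prod_jD_j^\alpha$$
holds pointwise, the sum running over all labels. Taking expectations and using (9) proves (b). ■

These paths serve only in the analysis. The algorithms never construct them.

## 3 Reformulation in Terms of Random Walks

Let $\pi$ be a distribution on $\Omega$. Its *Gibbs sampler* is the following Markov chain on the support of $\pi$. With probability $1/2$ it stays put. Otherwise it picks a coordinate uniformly and redraws it according to $\pi$, conditioned on the other coordinates. The chain is reversible with respect to $\pi$.

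The *conductance* $\Phi$ is the minimum, over all sets $B$ with $0<\pi(B)\le1/2$, of the probability of leaving $B$ in one step when starting from $\pi(\cdot\mid B)$. By the theorem of Sinclair and Jerrum [18], the chain is within total variation distance $\varepsilon$ of $\pi$ after
$$\big\lceil 2\Phi^{-2}\ln\big(1/(\varepsilon\pi_{\min})\big)\big\rceil \tag{10}$$
steps from any state. Here $\pi_{\min}$ is the least positive value of $\pi$.

**Lemma 3.1** *Suppose that for every $B$ with $0<\pi(B)\le1/2$ there is a random path $Z^0,\dots,Z^T$ with $Z^0\in B$, $Z^T\notin B$ and*
$$\Pr(Z^s=z)\le C\,\pi(z)/\pi(B)\quad\text{for all } s,z .$$
*Then $\Phi\ge1/(4nTC)$.*

**Proof.** A *line* is a subset of $\Omega$ obtained by fixing all coordinates but one. For a line $\ell$ put $m_\ell:=\min\{\pi(\ell\cap B),\pi(\ell\setminus B)\}$. A given step of the path leads from $\ell\cap B$ to $\ell\setminus B$ with probability at most $Cm_\ell/\pi(B)$. Some step leaves $B$, so $\sum_\ell m_\ell\ge\pi(B)/(TC)$. The stationary flow out of $B$ is
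$$\frac1{2n}\sum_{\ell:\,\pi(\ell)>0}\frac{\pi(\ell\cap B)\,\pi(\ell\setminus B)}{\pi(\ell)}\ge\frac1{4n}\sum_\ell m_\ell\ge\frac{\pi(B)}{4nTC}.\qquad ■$$

A first consequence concerns arbitrary convex penalties and does not use monotonicity.

**Proposition 3.2** *Let $U\ge1$ and $0<\lambda\le1$, and let $f:\mathbb R^n\to\mathbb R$ be convex with $|f(x)-f(y)|\le\|x-y\|$. Then the Gibbs sampler of the distribution*
$$\pi_\lambda(x):=\frac{\mu(x)\lambda^{\lceil f(x)\rceil}}{\Xi(\lambda)},\qquad \Xi(\lambda):=\sum_{x\in\Omega}\mu(x)\lambda^{\lceil f(x)\rceil},$$
*has conductance at least $\lambda^5/(4n^3U^3)$.*

**Proof.** Let $0<\pi_\lambda(B)\le1/2$. Apply Theorem 2.2 with $M=U$, where $P$ and $Q$ are $\pi_\lambda$ conditioned on $B$ and on its complement. Since $\sum_j|X_j-Y_j|\le U$, part (a) gives $\|Z^s-(1-t)X-tY\|\le4$. With $h:=\lceil f\rceil$, convexity yields
$$h(Z^s)\le(1-t)h(X)+t\,h(Y)+5 .$$
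Moreover,
$$\frac{\mu(X)}{P(X)}=\pi_\lambda(B)\,\Xi(\lambda)\,\lambda^{-h(X)},\qquad \frac{\mu(Y)}{Q(Y)}\ge\pi_\lambda(B)\,\Xi(\lambda)\,\lambda^{-h(Y)} .$$
On the event $Z^s=z$, the integrand in part (b) is therefore at least $\pi_\lambda(B)\Xi(\lambda)\lambda^{5-h(z)}$. So Lemma 3.1 applies with $C=nU^2\lambda^{-5}$ and $T=nU$. ■

## 4 Solution Method for Packing and Covering Systems

Let $S_j(x)$ be the sum of all $x_i$ with $i\le j$ in the class of $j$. Summation by parts gives
$$Ax=\sum_{j\text{ not last in its class}}(a^j-a^{j+1})\,S_j(x)+\sum_{j\text{ last in its class}}a^j\,S_j(x). \tag{11}$$

In this section $K=\{x\in\Omega:Ax\le b\}$, where $A\ge0$ has $k$ classes. We assume $b\ge0$, as otherwise $K$ is empty. All coefficient vectors in (11) are then nonnegative, and $K$ is closed under decreasing a coordinate. The Gibbs sampler of the uniform distribution on $K$ replaces one variable by a uniformly chosen feasible value.

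**Lemma 4.1** *This Gibbs sampler satisfies $\Phi^{-1}=O\big(n^{10}(n+1)^{8k}\big)$.*

**Proof.** Let $B\subset K$ with $0<|B|\le|K|/2$. We apply Theorem 2.2 with $M=2n^2$, uniform $\mu$, and $P,Q$ uniform on $B$ and $K\setminus B$. Part (b) gives
$$\Pr(Z^s=z)\le4n^5/|B|. \tag{12}$$
In part (a) we have $0\le W^s\le(1-t+1/M)X+(t+1/M)Y$, and hence
$$AW^s\le(1+n^{-2})\,b. \tag{13}$$
Two operations will move the path into $K$.

*Shrinking.* Choose $\theta_1,\dots,\theta_n$ uniformly from $\{0,\dots,n-1\}$, independently of each other and of the path. Put
$$\sigma_j(v):=v-\lfloor(v+\theta_j)/n\rfloor,$$
and let $\sigma$ apply $\sigma_j$ to coordinate $j$ for every $j$. We have $0\le\sigma_j(v)\le v$. The amount subtracted is at least $\max\{0,v/n-1\}\ge v/n^2-1/n$. Together with (a) this implies
$$S_j(\sigma Z^s)\le(1-n^{-2})S_j(Z^s)+1\le(1-n^{-2})S_j(W^s)+4. \tag{14}$$

A value $w$ has at most two preimages under $\sigma_j$. It has two only if $n-1$ divides $w+\theta_j$, which happens with probability at most $2/n$. So the expected number of preimages of a point under $\sigma$ is at most $(1+2/n)^n<8$. The same bound holds if only a prescribed set of coordinates is shrunk.

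Now form a path $V^0,\dots,V^{T+2n}$ as follows. Start at $X$ and shrink its coordinates one by one. Then follow $\sigma Z^0,\dots,\sigma Z^T$. Finally, restore the coordinates of $Y$ one by one. By (12) and independence,
$$\Pr(V^i=z)\le32n^5/|B|\quad\text{for all } i,z. \tag{15}$$

*Trimming.* Let $\tau z$ arise from $z$ by removing the first four units of each class, or all units of a class that has fewer. Thus $S_j(\tau z)=\max\{S_j(z)-4,0\}$. By (14), (11) and (13),
$$A\,\tau\sigma Z^s\le(1-n^{-2})AW^s\le b .$$
The remaining points $V^i$ lie below $X$ or below $Y$. Hence the whole sequence
$$X,\ \tau V^0,\ \tau V^1,\ \dots,\ \tau V^{T+2n},\ Y$$
lies in $K$.

We join each two consecutive members by $2n$ steps. The first $n$ steps lower the coordinates, one at a time, to the componentwise minimum. The next $n$ steps raise them to their new values. This yields a path in $K$ from $B$ to $K\setminus B$ with $2n(T+2n+2)=O(n^4)$ steps.

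Each coordinate of a point between $\tau V^i$ and $\tau V^{i+1}$ is taken from one of these two vectors, and $V^i,V^{i+1}$ differ in at most one coordinate. Therefore the point arises from $V^i$ or from $V^{i+1}$ by removing at most $8k$ units. In the first and last portion of the path it arises in this way from $V^0=X$ or $V^{T+2n}=Y$. There are at most $(n+1)^{8k}$ ways to put the units back. By (15), Lemma 3.1 applies with $C=64n^5(n+1)^{8k}$. ■

Since $\ln|K|=O(L)$, the bound (10) shows that the chain, started at $0$, generates a uniform point of $K$ in polynomial time for fixed $k$.

Counting reduces to generation as in Jerrum, Valiant and Vazirani [12]. Split the range of one variable into two halves, and estimate by sampling which fraction of $K$ lies in each. Keep the half that was observed more often and shift it so that it starts at 0. The result is a packing system with the same matrix. After $I=O(L)$ rounds one point is left, and $1/|K|$ is the product of the kept fractions. By Hoeffding's inequality, $O(I^2\varepsilon^{-2}\log (2I))$ samples per round determine all fractions up to $\varepsilon/(20I)$ with probability at least $7/8$. The kept fractions are then at least $1/3$, so their product has the required accuracy. The error of the sampler can be made negligible because it enters (10) only logarithmically. This proves the first main result.

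**Theorem 4.2** *Let a feasible packing or covering system with $k$ classes, any number of rows and binary encoded data be given. The Gibbs sampler on its integer solutions is within distance $\varepsilon$ of the uniform distribution after $n^{O(k)}(L+\log(1/\varepsilon))$ steps from any start. The number of solutions can be approximated, and a uniform solution can be generated, in time $n^{O(k)}\,\mathrm{poly}(L,1/\varepsilon)$.*

## 5 Solution Method for Arbitrary Signs

We return to the general system (1). Now $K$ may contain no two points that differ in a single coordinate, so the walk has to leave $K$. We delete fixed variables and assume $u_j\ge1$ for all $j$. The log-concave distributions $\mu_j$ are given by tables of rational numbers, and
$$\rho:=\max\{\mu_j(v)/\mu_j(v') : 1\le j\le n,\ 0\le v,v'\le u_j,\ |v-v'|=1\}.$$
For plain counting $\rho=1$.

For an integer vector $\eta=(\eta_1,\dots,\eta_k)$, let $\Pi_\eta$ be the polytope of all real $y$ with $0\le y\le u$ and $Ay\ge b$ whose class totals are $\eta_1,\dots,\eta_k$. The sets $K_\eta:=\Pi_\eta\cap\Omega$ partition $K$. There are at most $(U+1)^k$ vectors $\eta$ to consider, and those with $\Pi_\eta=\emptyset$ are recognized by linear programming. For each of the others put
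$$f(x):=\min\{\|x-y\|:y\in\Pi_\eta\}.$$
This function satisfies the assumptions of Proposition 3.2 and can be evaluated by a linear program. On $\Omega$ it is at most $U$, and it vanishes there exactly on $K_\eta$.

**Lemma 5.1** *Let $\Lambda:=((2n+1)\rho)^{3k}$. For every integer $h\ge0$,*
$$\mu\{x\in\Omega:f(x)\le h\}\le\Lambda^h\mu(K_\eta).$$
*In particular, $K_\eta$ is nonempty whenever $\Pi_\eta$ is.*

**Proof.** Let $x\in\Omega$ and $y\in\Pi_\eta$ with $\|x-y\|\le h$. We construct a point $x'\in K_\eta$ class by class. Number the indices of class $c$ as $1,\dots,\nu$, put $S_0:=0$, and prescribe the partial sums
$$S_j(x'):=\min\{S_j(x)+h,\ S_j(u),\ \eta_c\},\qquad j=0,\dots,\nu .$$
For $j=0$ the right-hand side is indeed 0. The $j$-th increment of each of the three integer sequences lies in $[0,u_j]$, so the same is true of their minimum. Hence $x'\in\Omega$. Each of the three terms is at least $S_j(y)$. Thus $S_j(x')\ge S_j(y)$ for all $j$, and $S_\nu(x')=\eta_c=S_\nu(y)$. Now (11) gives $Ax'\ge Ay\ge b$, and so $x'\in K_\eta$.

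The differences $x_j-x_j'$ are the increments of the sequence
$$S_j(x)+h-S_j(x')=\max\big\{(S_j(x)+h-S_j(u))_+,\ (S_j(x)+h-\eta_c)_+\big\}.$$
The first sequence in the maximum is nonincreasing with values in $[0,h]$. The second is nondecreasing with values in $[0,2h]$, because $S_\nu(x)\le\eta_c+h$. Their maximum therefore has total variation at most $3h$. Summing over the classes, we get $\sum_j|x_j-x_j'|\le3kh$.

It follows that $\mu(x)\le\rho^{3kh}\mu(x')$, and that at most $(2n+1)^{3kh}$ points $x$ lead to the same $x'$. ■

For $\lambda\le1/(2\Lambda)$ the lemma yields
$$\Xi(\lambda)\le\mu(K_\eta)\sum_{h\ge0}(\lambda\Lambda)^h\le2\mu(K_\eta),$$
that is, $\pi_\lambda(K_\eta)\ge1/2$. We lower $\lambda$ gradually. Let $\lambda_i:=(1+1/U)^{-i}$, and let $I$ be the first index with $\lambda_I\le1/(2\Lambda)$. Then $I=O(U\log\Lambda)$ and $\lambda_I\ge1/(4\Lambda)$. As $\Xi(1)=1$, we have
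$$\mu(K_\eta)=\pi_{\lambda_I}(K_\eta)\prod_{i=0}^{I-1}\frac{\Xi(\lambda_{i+1})}{\Xi(\lambda_i)}=\pi_{\lambda_I}(K_\eta)\prod_{i=0}^{I-1}\mathbb E_{\pi_{\lambda_i}}\Big[(1+1/U)^{-\lceil f\rceil}\Big]. \tag{16}$$

Each of the $I+1$ factors is the mean of a $[0,1]$-valued function and is at least $1/e$. So $O(I^2\varepsilon^{-2}\log(I/\delta))$ samples per factor give $\mu(K_\eta)$ within $1\pm\varepsilon$ with probability at least $1-\delta$.

The samples are drawn by the Gibbs sampler, one step of which needs at most $U+1$ evaluations of $f$. By Proposition 3.2 its conductance is at least $(4\Lambda)^{-5}/(4n^3U^3)$. Since $|\Omega|\le2^U$, every point has probability at least $(\lambda_I/(2\rho))^U$. By (10), a sample with error $\varepsilon'$ thus costs $(\rho U)^{O(k)}\log(2/\varepsilon')$ steps.

We take $\delta=\varepsilon/(8(U+1)^k)$ and add the estimates over all $\eta$. To generate a solution, we choose $\eta$ with probability proportional to its estimate and draw from $\pi_{\lambda_I}$ until the sample lies in $K_\eta$. Conditioned on $K_\eta$, the distributions $\pi_{\lambda_I}$ and $\mu$ coincide, and $O(\log(2/\varepsilon))$ trials suffice with probability at least $1-\varepsilon$. After rescaling $\varepsilon$ by a constant we obtain the second main result.

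**Theorem 5.2** *Let the system (1) have $k$ classes, any number of rows and coefficients of arbitrary sign. Let $\mu$ be a product of log-concave distributions with successive ratios at most $\rho$. In time $(\rho U)^{O(k)}\,\mathrm{poly}(L,1/\varepsilon)$ one can decide whether $K$ is empty and, if it is not, approximate $\mu(K)$ and generate from $\mu(\cdot\mid K)$. In particular, the number of 0/1 solutions can be approximated in time $n^{O(k)}\,\mathrm{poly}(L,1/\varepsilon)$.*

## 6 Lower Bounds

The *randomized gap exponential time hypothesis* (Dinur [5], Manurangsi and Raghavendra [16]) asserts that there are constants $\delta,c_0>0$ with the following property. No randomized algorithm with running time $O(2^{c_0\kappa})$ distinguishes satisfiable 3-CNF formulas with $\kappa$ clauses from those in which at most $(1-\delta)\kappa$ clauses can be satisfied simultaneously.

**Theorem 6.1** *Under this hypothesis there is a constant $c_1>0$ such that, for every sufficiently large fixed $k$, no randomized algorithm with running time $O(L^{c_1k})$ approximates the number of 0/1 solutions of packing systems with $k$ classes within a factor 2.*

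**Proof.** Let $G$ be a graph on the $N=k\nu$ vertices $(c,i)$, $1\le c\le k$, $1\le i\le\nu$. Denote its vertex cover number by $\mathrm{vc}$, and let $\gamma\ge2$ be an integer.

Class $c$ consists of $2\nu$ consecutive groups of 0/1 variables, where group $l$ has $\gamma^{2\nu+1-l}$ members. Let $s_{c,l}$ be the number of ones in the first $l$ groups of class $c$. We impose
$$s_{c,2i}\le i\quad\text{for every vertex }(c,i),$$
$$s_{c,2i-1}+s_{c',2i'-1}\le i+i'-1\quad\text{for every edge }\{(c,i),(c',i')\}.$$
This is a packing system with $k$ classes.

In a solution, all $2N$ deficits $e_{c,l}:=\lceil l/2\rceil-s_{c,l}$ are nonnegative, and the vertices $(c,i)$ with $e_{c,2i-1}\ge1$ form a vertex cover. So the sum $|e|$ of the deficits is at least $\mathrm{vc}$.

There are at most $g^o$ ways to place $o$ ones in a group of size $g$. Hence the number of solutions with given deficits is at most
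$$\gamma^{\sum s_{c,l}}=\gamma^{E-|e|},\qquad\text{where } E:=k\nu(\nu+1).$$
Equality holds if $e_{c,2i-1}=1$ on a minimum vertex cover and all other deficits vanish, since then every group contains at most one 1. Therefore
$$\gamma^{E-\mathrm{vc}}\le|K|\le\gamma^E(\gamma/2)^{-\mathrm{vc}}\sum_{e\ge0}2^{-|e|}\le8^N\gamma^{E-\mathrm{vc}} . \tag{17}$$

Given a formula with $\kappa\ge k$ clauses, take a triangle of literals for each clause and join contradictory literals. Add isolated vertices so that $k$ divides $N$, with $N\le4\kappa$. Then $\mathrm{vc}=2\kappa$ in the satisfiable case and $\mathrm{vc}\ge(2+\delta)\kappa$ in the other case. For $\gamma=2^{\lceil15/\delta\rceil}$, the bounds (17) separate the two cases by a factor greater than 4.

For fixed $k$ and large $\kappa$, the system has length $L=2^{O(\kappa/k)}$, where the constant in the exponent does not depend on $k$. The two cases could thus be distinguished in time $2^{O(\kappa/k)}+2^{O(c_1\kappa)}$. This contradicts the hypothesis if $k$ is large and $c_1$ is small. ■

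Some restriction on $\rho$ in Theorem 5.2 is also necessary. Take $k=1$ and $\gamma=8^{N+1}$, and replace each group by a single 0/1 variable for which $\mu_j(1)/\mu_j(0)$ is the size of the group. The input has polynomial length, and (17) holds with $\mu(K)/\mu(0)$ in place of $|K|$. So for unrestricted $\rho$ it is NP-hard to approximate $\mu(K)$ within a factor 2, even with one class.

## 7 Application to the Inverse 1-Median Problem

Let a connected network have vertices $v_0,\dots,v_n$, positive rational edge lengths and shortest path distances $d(i,j)$. The vertex $v_0$ is a 1-median for the weights $w_0,\dots,w_n$ if and only if
$$\sum_{j=0}^n\big(d(i,j)-d(0,j)\big)w_j\ge0,\qquad i=1,\dots,n. \tag{18}$$
If $v_j$ lies on a shortest path from $v_0$ to $v_l$, the triangle inequality gives, as in [1],
$$d(i,l)-d(0,l)\le d(i,j)-d(0,j)\quad\text{for all } i .$$
So (18) has $k$ classes whenever $k$ shortest paths starting at $v_0$ cover all vertices. Two paths suffice for a cycle. In a network of minimum degree at least two with cyclomatic number $c$, $2c$ paths suffice, because each leaf of a shortest path tree meets one of the $c$ edges outside the tree.

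Let the weights be integers between integer bounds $0\le\underline w_j\le\overline w_j$, and put $U:=\sum_j(\overline w_j-\underline w_j)$. Medians under random weights go back to Frank [9]. Drezner and Shiode [6] studied the probability that a given vertex is optimal.

**Corollary 7.1** *Let the vertices be covered by $k$ shortest paths starting at $v_0$.*

*(a) Let the weights be independent, with positive log-concave distributions on their ranges whose successive ratios are at most $\rho$. The probability that $v_0$ is a 1-median can be approximated in time $(\rho U)^{O(k)}\,\mathrm{poly}(L,1/\varepsilon)$. If it is positive, weights conditioned on this event can be generated in the same time.*

*(b) Let a feasible inverse 1-median problem with unit costs, integer initial weights and integer changes be given. The number of its optimal solutions can be approximated, and a uniform optimal solution can be generated, in time $U^{O(k)}\,\mathrm{poly}(L,1/\varepsilon)$.*

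**Proof.** Part (a) is Theorem 5.2 applied to (18) in the variables $w_j-\underline w_j$.

For (b), write the new weights as $w_j+p_j-q_j$ with $0\le p_j\le\overline w_j-w_j$ and $0\le q_j\le w_j-\underline w_j$. The columns of $p$ form $k$ classes, and so do the columns of $q$ in reverse order. By Lemma 5.1, the optimal cost $z^*$ is the least value of $\eta_1+\dots+\eta_{2k}$ with $\Pi_\eta\neq\emptyset$. The additional row $-\sum_j(p_j+q_j)\ge-z^*$ has constant coefficients and preserves the classes. Now Theorem 5.2 applies. Optimal solutions satisfy $p_jq_j=0$, so they correspond one-to-one to optimal weight vectors. ■

The error in (a) is relative. The result therefore covers the case in which $v_0$ is a 1-median only with exponentially small probability, where direct simulation fails.

## 8 An Example

The following example shows why the offsets and the starting indices in Theorem 2.2 have to be chosen with care. Let $n=4\nu$, let all $u_j=1$, and let $\mu$ be uniform. Divide the coordinates into $2\nu$ consecutive pairs. Call a pair *fixed* if it equals $01$, and *free* if it equals $01$ or $10$ with equal probability, independently of the other pairs.

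Under $P$ the first $\nu$ pairs are free and the others are fixed. Under $Q$ it is the other way round. Both distributions are uniform on $2^\nu$ points, so Theorem 2.2 promises
$$\Pr(Z^s=z)\le nM^22^{-\nu}.$$

Take first $M=2$ and $a=1$. In each pair, $X+Y$ reads $(0,2)$ or $(1,1)$, so the carry at the start of every pair equals the offset $r$. The rounded pairs are as follows.

| pair of $X+Y$ | $r=0$ | $r=1$ |
|---|---|---|
| $(0,2)$ | $01$ | $01$ |
| $(1,1)$ | $01$ | $10$ |

Thus $R^{1,0}$ always equals $0101\dots01$, and all paths would meet in this point. In $R^{1,1}$ all $2\nu$ pairs are free. The products $\prod_jD_j^{1,r}$ are $1$ and $4^\nu$, and their geometric mean is $2^\nu$, as (3) requires. Condition (7) selects $r_1=1$.

Take next $M=1$, so that the path passes directly from $X$ to $Y$. If the coordinates are switched starting at index 1, then after $2\nu$ steps all pairs are fixed, and again all paths meet. Condition (8) rules out this start. It admits the start $2\nu+1$, for which all pairs are free after $2\nu$ steps.

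## 9 Conclusions

For approximate counting and sampling, a fixed number of monotone column classes can replace a fixed number of rows. This holds for packing and covering systems with binary encoded bounds, and for systems of arbitrary sign with unary bounds. Under the randomized gap exponential time hypothesis, the linear dependence of the exponent on the number of classes is optimal. For one row, Lemma 4.1 gives a new proof of polynomial mixing for the knapsack walk, with a larger exponent than in [17]. We have made no attempt to optimize the exponents.

Two questions remain open. The first is whether Theorem 5.2 holds for the uniform distribution when the bounds are encoded in binary. The second arises because two arbitrary knapsack rows may already require $n$ classes, so that our results do not contain those of [7, 17] for several rows. A common generalization would be an approximation scheme for packing systems in which every row is monotone with respect to one of a fixed number of orders.
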